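# TRIMMED $k$-MEANS IN NEARLY LINEAR TIME: AN APPROXIMATION SCHEME IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

A deterministic algorithm is given which, for $n$ observations in $\Re^p$ and a penalty $t^s$, $s\ge1$, finds $k$ centers whose trimmed variation is within a factor $1+\varepsilon$ of the optimum, in $O(n\log^c n)$ operations. It uses exactly $k$ centers and trims exactly the prescribed number of observations. The exponent $c$ is absolute, and the implied constant depends only on $p$, $s$ and $\varepsilon$. For data in the grid $\{0,\dots,\Delta\}^p$ and any penalty with $\Phi(t)/t^s$ nonincreasing, one run of $O(n\log^c(n\Delta))$ operations gives this guarantee at all trimming levels simultaneously.

*AMS subject classifications.* Primary 62H30, 68W25; secondary 62F35.
*Key words and phrases.* Trimmed $k$-means, clustering with outliers, approximation scheme, nearly linear time, robustness.

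**1. Introduction.** Trimmed $k$-means were proposed by Cuesta-Albertos, Gordaliza and Matrán (1997) as a robust version of $k$-means in which the data decide which observations are discarded. For a sample $X$ of size $n$, a penalty function $\Phi$ and a trimming level $\alpha=1-h/n$, the problem is the following:

> Find a $k$-set $M\subset\Re^p$ minimizing $T_h(M)$, the sum of the $h$ smallest of the numbers $\Phi(d(x,M))$, $x\in X$.

The minimum, $T_{k,h}$, is $h$ times the empirical trimmed $k$-variation. Those authors proved existence and consistency. They identified the lack of a deterministic, nonexhaustive algorithm as the main obstacle to applying the method, and they resorted to simulated annealing.

Some concessions are unavoidable, even for $h=n$ and the quadratic loss. Exact minimization is NP-hard in the plane [Mahajan, Nimbhorkar and Varadarajan (2012)]. If the dimension is unbounded, so is approximation within some fixed factor larger than one [Awasthi, Charikar, Krishnaswamy and Sinop (2015)]. The natural goal is therefore a factor $1+\varepsilon$ in fixed dimension, in little more time than is needed to read the data. Without trimming, Cohen-Addad, Feldmann and Saulpic (2021) reached this goal with a randomized algorithm.

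The trimmed problem is known in computer science as clustering with outliers [Charikar, Khuller, Mount and Narasimhan (2001)]. For the quadratic loss, with $k$ part of the input, the results in the literature are of two kinds. Those of the first kind respect both $k$ and $h$, in any dimension and in polynomial time, but lose a constant factor: about $53$ in Krishnaswamy, Li and Sandeep (2018), and $9+\varepsilon$ in the recent preprint arXiv:2612.26117. Those of the second kind attain $1+\varepsilon$ in fixed dimension but change the problem. Friggstad, Khodamoradi, Rezapour and Salavatipour (2019) use $(1+\varepsilon)k$ centers. Cohen-Addad, Feldmann and Saulpic (2021) and Cohen-Addad, Karthik, Saulpic and Schwiegelshohn (2026) trim $(1+O(\varepsilon))\alpha n$ observations. For $\Phi(t)=t$, Friggstad et al. point out that the method of Arora, Raghavan and Rao (1998) respects both counts, but it does not cover the quadratic loss.

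Changing the trimming level is not harmless. Take $\Phi(t)=t^2$, $k=2$ and $h$ odd. Place $(h-1)/2$ observations at each of $0$ and $1$, and one at each of $a,2a,\dots,(h+1)a$. Then $T_{2,h}\le(h-1)/4$. The set $\{0,1\}$ has no variation at all if one more observation may be trimmed, but $T_h(\{0,1\})=(a-1)^2$ is arbitrarily large.

We show that the factor $1+\varepsilon$, both exact counts and nearly linear time can be had together, deterministically and with no assumption on the cluster structure of the data (Theorem 3.1 and Corollary 4.1).

The proof has two parts. First, a given solution has a *reserve* of trimmed observations which can be readmitted, and a set of *spare* centers which can be removed, at a cost comparable to its variation. Either may be empty, but the damage caused by a hierarchical decomposition of space turns out to be proportional to their sizes, so that it can always be repaired. Second, a dynamic program which records the number of centers exactly would take quadratic time. We record only an approximate deviation from a precomputed set, and correct the count afterward by exchanging whole clusters for observations at a suitably chosen rate.

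Several tools are borrowed. Moving badly separated observations to a reference solution, and opening badly separated reference centers, is the technique of Cohen-Addad, Feldmann and Saulpic (2021). Our reference set adapts the greedy rule of Mettu and Plaxton (2003), the deterministic shifts come from Chan (1998), and the candidate centers follow Matoušek (2000). Putting a price on centers is standard since Jain and Vazirani (2001). A division of the data into cells and an exchange of retained for trimmed points also appear in arXiv:2612.26117.

Section 2 contains the geometric constructions, and Section 3 the procedure and the main theorem. Section 4 applies it to variation curves and to arbitrary real data. The longer proofs are collected in the Appendix.

**2. Notation and preliminary results.** The sample $X$ consists of $n$ points of $\{0,\dots,\Delta\}^p$, $\Delta\ge2$, counted with multiplicity. We write $d$ for the Euclidean distance, with $d(x,\varnothing)=\infty$, and $\overline B(x,r)$ for a closed ball. The penalty $\Phi$ is continuous, nondecreasing and not identically zero, $\Phi(0)=0$, and for some $s\ge1$

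$$\Phi(\lambda t)\le\lambda^s\Phi(t)\qquad\text{for all }\lambda\ge1,\ t\ge0. \tag{1}$$

Powers and the Huber loss are examples. It follows that $\Phi(t)>0$ for $t>0$ and that

$$\Phi(t+t')\le2^s\big(\Phi(t)+\Phi(t')\big). \tag{2}$$

Both inequalities also hold for every truncation $\Phi(\min\{t,b\})$.

An arithmetic operation, a comparison, a square root or an evaluation of $\Phi$ counts as one operation. *Nearly linear* means $O(n\log^c(n\Delta))$, with $c$ absolute and the implied constant depending on $p,s,\varepsilon$. The letter $C$ denotes constants that depend only on $p$ and $s$ and may change from line to line. We fix a large odd integer $\Lambda$, depending only on $p,s,\varepsilon$, and put $\eta=3p/\Lambda$.

We use the following result of Arya, Mount, Netanyahu, Silverman and Wu (1998). For fixed $p$ and $\eta$, a set of $n$ points of $\Re^p$ can be preprocessed deterministically in time $O(n\log n)$ so that a nearest neighbor of any query, up to a factor $1+\eta$ in distance, is found in time $O(\log n)$.

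Multiply the data by $N=\lceil2\sqrt p/\eta^2\rceil$ and replace $\Phi(t)$ by $\Phi(t/N)$. Let $D$ be the least integer with $N\Delta<2^D$, and let $\Omega=\mathbb Z^p\cap[0,2^D)^p$.

LEMMA 2.1. *In nearly linear time one can construct a set $Y\subset\Omega$, containing the observations, such that for every $f\in\Re^p$ some $y\in Y$ satisfies $d(x,y)\le(1+\eta)d(x,f)$ for all $x\in X$.*

PROOF. Let $Y$ consist of the points of $\Omega$ which, for some $0\le j\le D$, belong to $2^j\mathbb Z^p$ and lie within $4\sqrt p\,2^j/\eta$ of an observation. By projection we may assume $f\in[0,N\Delta]^p$. Let $x_0$ be an observation nearest to $f$, at distance $\delta$.

If $\delta\le\eta N/2$, then $y=x_0$ works, since all other observed values are at distance at least $N/2$ from $f$. Otherwise take the largest $j\ge0$ with $\sqrt p\,2^j\le\eta\delta$ and round $f$ down to $y\in2^j\mathbb Z^p$. Then $d(f,y)\le\eta\delta$ and $y\in Y$. □

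Only distances up to $t_0=\sqrt p\,2^D$ now matter. We redefine $\Phi(t)=\Phi(t_0)(t/t_0)^s$ for $t>t_0$, which preserves (1).

A *shift* is one of the $\Lambda$ numbers $t=i2^D/\Lambda$, $0\le i<\Lambda$. Given a shift, halve the cube $[-t,2^{D+1}-t)^p$ along the coordinates in cyclic order until cubes of side one are reached. This gives a binary tree of *boxes*, of height $H=p(D+1)$. We identify each box with its lattice points, so that the leaves are singletons.

For distinct $x,y\in\Omega$, let $u(x,y)$ be the side of the smallest cube of the tree containing both, and put $u(x,x)=0$. Then $u(x,z)\le\max\{u(x,y),u(y,z)\}$. The pair $(x,y)$ is *split* if $u(x,y)>\Lambda d(x,y)$.

LEMMA 2.2. *Under a uniformly chosen shift, a given pair is split with probability at most $\eta$.*

PROOF. Let $x\ne y$, and let $j$ be the largest integer with $2^j\le\Lambda d(x,y)$. The pair is split only if $j\le D$ and its points lie in different cubes of side $2^j$. Since $\Lambda$ is odd, the shift modulo $2^j$ is uniform on the multiples of $2^j/\Lambda$. Thus each coordinate separates the points with probability at most $d(x,y)2^{-j}+1/\Lambda\le3/\Lambda$. □

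Let $\tau$ be the least multiple of $p$ with $2\sqrt p\,2^{-\tau/p}\le\eta/\Lambda$. The *tiles* of a box are its descendants $\tau$ generations below, or its leaves if these come earlier. For $z\in\Omega$ and $M\subset\Omega$, put

$$\tilde d(z,M)=\min\operatorname{diam}(F\cup F'), \tag{3}$$

where $F,F'$ range over the tiles of a common box such that $z\in F$ and $F'$ meets $M$. Taking the smallest cube that contains $z$ and $y$, we obtain

$$d(z,M)\le\tilde d(z,M)\le d(z,y)+(\eta/\Lambda)u(z,y)\qquad\text{for all }y\in M. \tag{4}$$

Our last construction does not involve the shift. Given a radius $b\ge1/4$ and a price $\mu>0$, put $\psi(t)=\Phi(\min\{t,b\})$ and $\theta=1/(70\sqrt p)$. A cube $\Gamma$ of the standard dyadic grid, of diameter $\sigma$, is *heavy* if

$$\theta/8<\sigma\le\theta b\qquad\text{and}\qquad\#(X\cap\Gamma)\,\Phi(\sigma)\ge\mu .$$

Fix an observation $z_\Gamma$ in each heavy cube. Scan the heavy cubes by nondecreasing diameter, and select $\Gamma$ if $d(z_\Gamma,z_{\Gamma'})>60\sqrt p\,\sigma$ for every $\Gamma'$ selected earlier.

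For each selected $\Gamma$, let $\ell\in\Omega$ be the coordinatewise lower median of the observations in $E=\overline B(z_\Gamma,3\sigma)$. These medians form the *reference set* $L$. We write $\Gamma_\ell,E_\ell,z_\ell,\sigma_\ell$ for the objects attached to $\ell$, and $\rho_\ell=5\sqrt p\,\sigma_\ell$. A set $M$ *occupies* $\ell$ if $d(\ell,M)\le\rho_\ell$.

LEMMA 2.3. *The set $L$ can be computed in nearly linear time, and:*

(a) *$\rho_\ell\le b/14$, $\Gamma_\ell\subset\overline B(\ell,\rho_\ell-\sigma_\ell)$ and $E_\ell\subset\overline B(\ell,2\rho_\ell)$;*

(b) *$d(\ell,\ell')>10\max\{\rho_\ell,\rho_{\ell'}\}$ for $\ell\ne\ell'$;*

(c) *$d(z_\Gamma,L)\le63\sqrt p\,\sigma$ for every heavy cube $\Gamma$ of diameter $\sigma$;*

(d) *if $M$ does not occupy $\ell$, then $\sum_{x\in X\cap\Gamma_\ell}\psi(d(x,M))\ge\mu$.*

PROOF. Parts (a)–(c) follow from $d(\ell,z_\ell)\le3\sqrt p\,\sigma_\ell$ and the selection rule. Part (d) follows from (a) and heaviness. There are $O(\log(n\Delta))$ cube sizes in the range $b\le nt_0$, the only one we use. For each size, sort the observations and the selected points by cube. Each of them need be examined only by a bounded number of neighboring cubes. □

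**3. Computation of trimmed $k$-means.** Our main result is the following.

THEOREM 3.1 (Approximation in nearly linear time). *Fix $p\ge1$, $s\ge1$ and $\varepsilon>0$, and let $\Phi$ be a penalty satisfying* (1). *There is a deterministic algorithm which, given $n$ observations in $\{0,\dots,\Delta\}^p$ and $k\le n$, performs $O(n\log^c(n\Delta))$ operations and returns a list of $k$-sets and, for every $h=1,\dots,n$, the index of a member $M_h$ of the list and a number $\widehat T_h$ such that*

$$T_{k,h}\le T_h(M_h)\le\widehat T_h\le(1+\varepsilon)T_{k,h}.$$

*Here $c$ is an absolute constant, and the implied constant depends only on $p,s,\varepsilon$.*

We may assume that there are more than $k$ distinct observed values. The list begins with the $k$ most frequent ones, which are optimal whenever $T_{k,h}=0$. The other members come from the four steps below. These are run for every shift and for all

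$$b\in\{\tfrac14,\tfrac12,1,\dots\},\quad b\le nt_0;\qquad v\in\{\Phi(1),2\Phi(1),4\Phi(1),\dots\},\quad v\le2n\Phi(t_0);$$

and all powers of two $I,J\in[2,Cn]$, with $C$ large enough.

*Step 1: cells.* Compute $L$ with radius $b$ and price $\mu=v/I$. For each observation find $\ell(x)\in L$ with $d(x,\ell(x))\le2d(x,L)$; this distance is $\infty$ if $L$ is empty. Define the cell, weight and cost of $\ell$ by

$$X_\ell=\{x\in X:\ell(x)=\ell,\ d(x,\ell)\le b\},\qquad w_\ell=\#X_\ell,\qquad c_\ell=\sum_{x\in X_\ell}\Phi(d(x,\ell)).$$

By Lemma 2.3(a) and (b), $X\cap\Gamma_\ell\subset X_\ell$, so that

$$w_\ell\,\Phi(\rho_\ell)\ge\mu. \tag{5}$$

For an integer $i\ge1$, let $L_i$ consist of the $k+i$ points of largest weight among those with $c_\ell\le v/i$, or of all of them if there are fewer. Ties are broken in a fixed order. Let $\beta_i$ be the least weight in $L_i$, or $0$ if $L_i$ is empty. The remaining steps are run for both *exchange rates* $\beta=0$ and $\beta=\beta_{J/2}$.

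*Step 2: anchors.* Put $\hat x=\ell(x)$ if $(x,\ell(x))$ is split, and $\hat x=x$ otherwise or if $L$ is empty. Define

$$d^*(x,M)=d(x,\hat x)+\tilde d(\hat x,M)\ge d(x,M).$$

A *plan* is a pair $(M,K)$, where $M$ is a collection of points of $Y\cup L$, each taken at most twice, and $K\subset X$. We count $M$ with multiplicity. The *cost* of the plan is $\sum_{x\in K}\Phi(d^*(x,M))$, which must be finite, and its *profit* is $\#K-\beta\,\#M$.

*Step 3: labels.* Let $W$ be the least power of two not below $\max\{2(p\Lambda)^p,H/\eta^2\}$. A plan gives each box a label $(y^-,y^+,\gamma)$. At a leaf $\{z\}$, start from

$$y^-=y^+=\#(M\cap\{z\})-\#(L_J\cap\{z\}),\qquad\gamma=\sum_{x\in K,\ \hat x=z}\Phi(d^*(x,M)).$$

At any other box, start from the sum of the labels of its two children. In either case, round $y^-$ down and $y^+$ up to integers with at most $\log_2W$ significant binary digits. Round $\gamma$ up to the set $\{0\}\cup\{\Phi(1)(1+1/W)^i:i\ge0\}$. The label of the root satisfies

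$$y^-\le\#M-\#L_J\le y^+,\qquad\text{cost}\le\gamma\le(1+\eta)\,\text{cost}. \tag{6}$$

For each attainable root label with $y^++\#L_J\le k$, find a plan of maximum profit having that label.

*Step 4: completion.* For each plan $(M,K)$ so found, put $q=k-\#M$. Add to $M$ the $q$ points $\ell\in L_{J/2}$ with the smallest values of $\#(X_\ell\cap K)$, or all of $L_{J/2}$ if it has fewer points. If necessary, add observed values to reach $k$ distinct points. Append the result to the list.

The next two propositions are proved in the Appendix.

PROPOSITION 3.2. *The list is computed in nearly linear time and has $O(\log^c(n\Delta))$ members.*

PROPOSITION 3.3. *If $\eta$ is small enough in terms of $p$ and $s$, then for every $h$ the list contains a set $M$ with $T_h(M)\le(1+C\eta)T_{k,h}$.*

PROOF OF THEOREM 3.1. For each member $M$ of the list, compute all the distances $d(x,M)$ from above within a factor $1+\eta$. Sort their penalties and take partial sums. By (1), this estimates every $T_h(M)$ from above within a factor $(1+\eta)^s$. For each $h$ keep the member with the smallest estimate. The result follows from Propositions 3.2 and 3.3 when $\Lambda$ is large enough. □

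**4. Application.** The curves $\alpha\mapsto V_{k,\Phi,\alpha}=T_{k,h}/h$, drawn for successive values of $k$, are a standard aid in choosing the number of clusters and the trimming level [García-Escudero, Gordaliza and Matrán (2003)]. Heuristic minimization gives only upper bounds for them, so a feature of the plot may reflect a failure of the search. Under the hypotheses of Theorem 3.1, one run for each $k$ gives the band

$$\frac{\widehat T_h}{(1+\varepsilon)h}\le V_{k,\Phi,1-h/n}\le\frac{\widehat T_h}{h},\qquad h=1,\dots,n.$$

For power penalties and a single trimming level, the grid can be dispensed with.

COROLLARY 4.1. *Fix $p$, $\varepsilon>0$ and $\Phi(t)=t^s$, $s\ge1$. Given any $n$ points of $\Re^p$ and $k,h\le n$, a $k$-set $M$ with $T_h(M)\le(1+\varepsilon)T_{k,h}$ can be computed deterministically in $O(n\log^cn)$ operations, with $c$ absolute.*

**5. Conclusions.** In fixed dimension, trimmed $k$-means can be approximated to any fixed accuracy in nearly linear time, as ordinary $k$-means can. Neither additional centers nor additional trimming is needed.

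The result concerns orders of growth. The constant in the running time is exponential in a power of $1/\varepsilon$ which increases with $p$, and we have not tried to reduce $c$. The procedure as written is not a practical replacement for the usual heuristics. The guarantee is on the trimmed variation; closeness of the centers to a particular minimizer would require further assumptions on the data. Penalties violating (1) are not covered.

## APPENDIX

PROOF OF PROPOSITION 3.2. There are $O(\log^4(n\Delta))$ choices of parameters. Steps 1 and 2, and Step 4 for one plan, take nearly linear time. Each coordinate of a label takes $O(W\log(n\Delta))$ values, and $W=O(\log(n\Delta))$. It remains to implement Step 3.

The *pattern* of a box is the set of its tiles that meet $M$. The *state* of a box $Q$ consists of the patterns of $Q$ and of its $\tau$ nearest ancestors, together with the minimum in (3) restricted to the remoter ancestors. This last number is the same for all $z\in Q$, because $Q$ lies in a single tile of each remoter ancestor. It takes $O(H)$ values, including $\infty$. Hence a box has $O(H)$ states. The state and $M\cap Q$ determine $\tilde d(\cdot,M)$ on $Q$.

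For each box, state and label, we compute the largest profit obtainable from centers in the box, with the prescribed pattern, and from observations anchored in the box. A box missing $Y\cup L$ admits only the empty choice, and there are $O(H\,\#(Y\cup L))$ other boxes.

At a leaf $\{z\}$, the state determines $\tilde d(z,M)$. It suffices to try $0$, $1$ or $2$ centers, as the pattern allows, and each initial segment of the observations anchored at $z$, ordered by distance to $z$.

At any other box, try all pairs of patterns for the children which induce the given pattern. They determine the states of the children. Then try all pairs of labels for the children. Profits add, and the label of the parent is a function of those of the children, so the recursion is exact. Its total time is nearly linear, as is the time needed to recover each plan from stored pointers. □

We turn to Proposition 3.3. Fix $h$ with $T_{k,h}>0$. By Lemma 2.1 there is a $k$-set $O\subset Y$ with

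$$\Phi(1)\le V:=T_h(O)\le(1+\eta)^sT_{k,h}.$$

Let $o(x)$ be a point of $O$ nearest to $x$, and let $K_0$ consist of the $h$ observations nearest to $O$. We shall identify parameters for which the procedure succeeds. Take $v\in[V,2V)$, and let $b$ be the largest of $\frac14,\frac12,1,\dots$ such that

$$\Phi(2b)\le V\qquad\text{and}\qquad\sum_{x:\,d(x,O)\le2b}\Phi(d(x,O))\le2V.$$

The value $1/4$ qualifies, and $b\le nt_0$ because $V\le n\Phi(t_0)$. The *reserve* is $R=\{x\notin K_0:d(x,O)\le4b\}$. Since $2b$ does not qualify,

$$V<\Phi(4b)\max\{1,\#R\}. \tag{7}$$

Put

$$A=K_0\cup\{x\in X:d(x,O)\le2b\},\qquad G(M)=\sum_{x\in A}\psi(d(x,M)),$$

so that $G(O)\le3V$. Let $O_1$ be a smallest subset of $O$ with $G(O_1)\le G(O)+V$. The $m=k-\#O_1$ remaining points of $O$ are the *spare* centers.

LEMMA A.1. *If $U\subset O$ and $\#U>m$, then $G(O\setminus U)\ge V\,\#U/(m+1)$.*

PROOF. Remove from $O$ a uniformly chosen subset of $U$ of size $m+1$. By the definition of $m$, $G$ increases by more than $V$. The term of an observation $x$ can change only if $o(x)$ is removed, which has probability at most $(m+1)/\#U$. It then increases by at most $\psi(d(x,O\setminus U))$. Take expectations. □

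The reference set is built from all the data and may have many more than $k$ points. The next lemma shows that, near $O$ and at the right price, it matches $O$ up to $C(m+1)$ exceptions. Let

$$S=\{\ell\in L:d(\ell,O)\le b\},\qquad S_1=\{\ell\in L:O_1\text{ occupies }\ell\}\subset S.$$

LEMMA A.2. *There is a power of two $I$, with $2(m+1)\le I\le C(m+1)$, such that for $\mu=v/I$,*

$$G(L)\le CV,\qquad\#S_1\ge k-5I,\qquad\#(S\setminus S_1)\le4I.$$

PROOF. For the moment let $\mu$ be arbitrary. For $f\in O$ put

$$A_f=\{x\in A:o(x)=f\},\qquad g_f=\sum_{x\in A_f}\psi(d(x,O)),$$

$$\delta_f=\min\{d(f,L),b\},\qquad t_f=\#A_f\,\Phi(\delta_f).$$

By (2), $G(L)\le2^s\sum_f(g_f+t_f)$. We first claim that

$$t_f\le C(g_f+\mu). \tag{8}$$

This is clear if $\delta_f=0$, or if at least half of $A_f$ lies at distance at least $\theta\delta_f$ from $f$. Otherwise $\delta_f\ge1/4$, and some dyadic cube $\Gamma$ of diameter $\sigma\in(\theta\delta_f/2,\theta\delta_f]$ meets $\overline B(f,\theta\delta_f)$ and contains at least $\#A_f/C$ observations. If $\Gamma$ were heavy, Lemma 2.3(c) would give $d(f,L)\le65\sqrt p\,\theta\delta_f<\delta_f$, which is impossible. So $\#(X\cap\Gamma)\Phi(\sigma)<\mu$, and (8) follows.

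Call $f$ *isolated* if, for some $\ell\in L$, it lies in $\overline B(\ell,\rho_\ell)$ and is the only point of $O$ in $\overline B(\ell,3\rho_\ell)$. Then $\delta_f=d(f,\ell)$. Moreover, the observations in $E_\ell$ belong to $A$ and are at distance at least $\rho_\ell$ from $O\setminus\{f\}$. We claim that in this case

$$t_f\le C(g_f+g'_f),\qquad\text{where }g'_f=\sum_{x\in X\cap E_\ell}\psi(d(x,O)). \tag{9}$$

If $d(f,z_\ell)>2\sigma_\ell$, all of $\Gamma_\ell$ is at distance at least $\sigma_\ell$ from $O$. Then $g'_f\ge\mu$, and (8) applies. Suppose instead that $d(f,z_\ell)\le2\sigma_\ell$. The points of $A_f$ outside $E_\ell$ are at distance at least $\sigma_\ell\ge\delta_f/(5\sqrt p)$ from $f$, so they contribute at most $Cg_f$ to $t_f$. As for those inside, $f$ and $\ell$ differ by at least $\delta_f/\sqrt p$ in some coordinate. Since $\ell$ is a median, at least half of $X\cap E_\ell$ is at distance at least $\delta_f/\sqrt p$ from $f$, and hence from $O$. Thus $\#(X\cap E_\ell)\Phi(\delta_f)\le Cg'_f$, which proves (9).

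Now assign each $f\in O$ with $d(f,L)\le b$ to a nearest point of $L$. Among the centers assigned to each $\ell$, keep one closest to $\ell$. Let $U$ consist of all the centers not kept, including the unassigned ones.

If a kept center assigned to $\ell$ is not isolated, then either $O$ does not occupy $\ell$, or $\overline B(\ell,3\rho_\ell)$ contains a point of $U$. Since $X\cap\Gamma_\ell\subset A$ for $\ell\in S$, Lemma 2.3(d) shows that the first alternative occurs at most $3V/\mu$ times. The second occurs at most $\#U$ times, by Lemma 2.3(b). So at most $2\#U+3V/\mu$ centers are not isolated. The sets $E_\ell$ being disjoint, (8) and (9) give

$$G(L)\le C(V+\mu\,\#U). \tag{10}$$

For every observation,

$$\psi(d(x,O\setminus U))\le\psi\big(3d(x,O)+2d(x,L)\big).$$

Indeed, if $o(x)$ is assigned, a kept center lies within $2d(o(x),L)$ of it; if not, the argument on the right exceeds $b$. Together with (10), this yields

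$$G(O\setminus U)\le C_0(V+\mu\,\#U),$$

where $C_0\ge1$ depends only on $p$ and $s$.

Choose $I\in[4C_0(m+1),8C_0(m+1))$ and $\mu=v/I$. Then $C_0\mu\le V/(2(m+1))$, and Lemma A.1 forces $\#U\le2C_0(m+1)\le I/2$. Hence $G(L)\le CV$ by (10). At most $4I$ centers are not isolated, and at most $I$ are spare, so $\#S_1\ge k-5I$. Finally, Lemma 2.3(d) gives $\#(S\setminus S_1)\le G(O_1)/\mu\le4I$. □

We next choose $J$ and $\beta$. For $\ell\in S$ we have $X_\ell\subset A$, so $\sum_{\ell\in S}c_\ell\le2^sG(L)\le C_1V$ for a constant $C_1$. Let $J$ be the least power of two such that

$$J\ge24\cdot2^sI\qquad\text{and}\qquad\#(S_1\setminus L_J)\le(C_1+4)J. \tag{11}$$

Since $\#S_1\le k$, we have $J\le Cn$. If $O_1\ne\varnothing$, let $f_\ell$ denote a point of $O_1$ nearest to $\ell\in S$. The points $f_\ell$, $\ell\in S_1$, are distinct. There are two cases.

*Case 1: $J<48\cdot2^sI$.* Then $J\le C(m+1)$, and we take $\beta=0$.

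*Case 2: $J\ge48\cdot2^sI$.* We take $\beta=\beta_{J/2}$. By minimality, $\#(S_1\setminus L_{J/2})>(C_1+4)J/2$. Call $\ell\in S_1\setminus L_{J/2}$ *disposable* if $c_\ell\le2v/J$ and $f_\ell\ne f_{\ell'}$ for all $\ell'\in S\setminus S_1$. The first condition excludes at most $C_1J/2$ points and the second at most $4I$. Thus at least $J$ points are disposable. The definition of $L_{J/2}$ then gives

$$\#L_{J/2}=k+J/2,\qquad w_\ell\le\beta\le w_{\ell'}\quad\text{for }\ell\text{ disposable and }\ell'\in L_{J/2}. \tag{12}$$

In both cases put $j=\lfloor\eta J\rfloor$ and $j'=\lfloor32\eta I\rfloor$. Note that $j'\le j$.

LEMMA A.3. *For some shift there is a plan $(M^*,K^*)$ with*

$$k-2j\le\#M^*\le k-j,\qquad\text{cost}\le(1+C\eta)V,\qquad\text{profit}\ge h-\beta k.$$

*Moreover, all but at most $j$ of the points $\ell\in S_1$ have a partner $y\in M^*\cap\overline B(\ell,\rho_\ell)$ such that $(\ell,y)$ is not split.*

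PROOF. Choose the shift uniformly and modify $O$ as follows.

1. For $\ell\in S_1$, move $f_\ell$ to $\ell$ if $(\ell,f_\ell)$ is split. Write $f^*$ for the resulting position of each $f\in O_1$.
2. If $O_1\ne\varnothing$, add each $\ell\in S\setminus S_1$ for which $(\ell,f_\ell^*)$ is split.
3. In Case 1, delete $j+j'$ uniformly chosen spare centers. In Case 2, delete $j'$ uniformly chosen spare centers, and also delete $f_\ell^*$ for $j$ uniformly chosen disposable points $\ell$, which we call *discarded*.

The number of spare centers to be deleted is an integer not exceeding $C\eta(m+1)$. For small $\eta$ it is therefore at most $m$, and every center is deleted with probability at most $C\eta$. Call the result $M^*$. No point occurs in it more than twice.

If $O_1\ne\varnothing$ and $\ell\in S$ is not discarded, there is $y\in M^*$ such that

$$(\ell,y)\text{ is not split}\qquad\text{and}\qquad d(\ell,y)\le2d(\ell,O_1). \tag{13}$$

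For $\ell\in S_1$ take $y=f_\ell^*$, which is also the required partner. For $\ell\in S\setminus S_1$ take $y=\ell$ if it was added, and $y=f_\ell^*$ otherwise. This center is not deleted, by the definition of disposable points. If it was moved to $\ell'$, then $d(f_\ell,\ell')<d(\ell,\ell')/10$ by Lemma 2.3(b), which gives the distance bound.

Call an observation $x$ *disturbed* if $(x,\ell(x))$ or $(x,o(x))$ is split, or if $o(x)$ is moved or deleted. By Lemma 2.2, this has probability at most $C\eta$. If $x$ is undisturbed, (4) gives

$$d^*(x,M^*)\le(1+\eta)d(x,O). \tag{14}$$

Put $e(x)=d(x,\ell(x))+d(x,O_1)$, which is not random. Suppose that $e(x)\le b$. Then $\ell=\ell(x)$ belongs to $S$ and $x\in X_\ell$. If $\ell$ is not discarded, take $y$ from (13). Since $u(\hat x,\ell)\le\Lambda d(x,\ell)$, we have $u(\hat x,y)\le2\Lambda e(x)$, and (4) gives

$$d^*(x,M^*)\le d(x,\ell)+d(\ell,y)+2\eta e(x)\le5e(x). \tag{15}$$

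In operation 2 each $f_\ell^*$ has at most two possible positions, so the expected number of additions is at most $8\eta I$. Also $\sum_{x\in K_0}\psi(e(x))\le CV$ by Lemma A.2. By Markov's inequality, each of the following events has probability at least $3/4$:

(i) at most $j'$ centers are added;

(ii) the sum of $\psi(e(x))$ over the disturbed $x\in K_0$ is at most $C\eta V$;

(iii) at most half of $R$ is disturbed.

Fix an outcome in all three. The bounds on $\#M^*$ follow from (i).

Call $x\in K_0$ *lost* if it is disturbed and $e(x)>b$, and let $n_0$ be the number of lost observations. By (ii), $n_0\Phi(b)\le C\eta V$. By (7), $n_0\le C\eta\max\{1,\#R\}$. As $n_0$ is an integer, $n_0\le\#R/2$ for small $\eta$.

To form $K^*$, remove from $K_0$ the lost observations and the cells of the discarded points, and add $n_0$ undisturbed observations of $R$. By (12), $\#K^*\ge h-\beta j$; this also holds in Case 1, where nothing is discarded. Hence the profit is at least $h-\beta j-\beta(k-j)=h-\beta k$. By (14), (15) and (ii), the cost is at most

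$$(1+\eta)^sV+5^sC\eta V+n_0\Phi(8b)\le(1+C\eta)V.\qquad\square$$

LEMMA A.4. *For small $\eta$, both $y^-$ and $y^+$ in the root label of $(M^*,K^*)$ differ from $\#M^*-\#L_J$ by at most $j$.*

PROOF. Pair each $\ell\in S_1\cap L_J$ with its partner, if it has one. Let $\nu(Q)$ be the number of unpaired points of $M^*$ and of $L_J$ in the box $Q$. By Lemma A.2 and (11), there are at least $k-CJ$ pairs. Since $\#M^*\le k$ and $\#L_J\le k+J$, we have $\nu(\text{root})\le CJ$.

Let $a$ be the longest side of $Q$. If a pair $(\ell,y)$ has exactly one member in $Q$, then $u(\ell,y)\ge a$. The pair is not split, so $\rho_\ell\ge d(\ell,y)\ge a/\Lambda$. By Lemma 2.3(b), the members in $Q$ of two such pairs are more than $8a/\Lambda$ apart. There are therefore at most $(p\Lambda)^p\le W/2$ such pairs, and

$$\big|\#(M^*\cap Q)-\#(L_J\cap Q)\big|\le W/2+\nu(Q).$$

Let $r(Q)$ be the larger of the errors of $y^-$ and $y^+$ at $Q$. It vanishes at the leaves. For a box with children $Q',Q''$, put $\xi=\nu(Q)+r(Q')+r(Q'')$. The integers to be rounded at $Q$ have absolute value at most $W/2+\xi$. Rounding leaves an integer $y$ unchanged if $|y|\le W$, and otherwise changes it by at most $2|y|/W$. The change is thus at most $4\xi/W$ in all cases, whence

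$$\nu(Q)+r(Q)\le(1+4/W)\big(\nu(Q')+r(Q')+\nu(Q'')+r(Q'')\big).$$

It follows that

$$r(\text{root})\le\big((1+4/W)^H-1\big)\nu(\text{root})\le C\eta^2J\le\eta J.$$

Since $r(\text{root})$ is an integer, it is at most $j$. □

PROOF OF PROPOSITION 3.3. By Lemmas A.3 and A.4, the root label of $(M^*,K^*)$ satisfies $y^++\#L_J\le k$ and $y^-+\#L_J\ge k-3j$. Let $(M,K)$ be the plan found in Step 3 for this label, and put $q=k-\#M$. By (6) and the maximality of the profit,

$$0\le q\le3\eta J,\qquad\#K\ge h-\beta q,\qquad\sum_{x\in K}\Phi(d(x,M))\le(1+C\eta)V\le2V.$$

In Case 1, $\beta=0$ and the proof is complete. In Case 2 it suffices to find $\beta q$ observations outside $K$ whose total penalty after Step 4 is at most $C\eta V$. Here $J\le\#S_1\le k$, so $M$ is not empty.

For $\ell\in L_{J/2}$ put

$$n_\ell=\#(X_\ell\cap K),\qquad c'_\ell=\sum_{x\in X_\ell\cap K}\Phi(d(x,M)),$$

and recall that $c_\ell\le4V/J$. Call $\ell$ *good* if $M$ does not occupy it and $c'_\ell\le8V/J$. The set $M$ occupies at most $k$ of the $k+J/2$ points of $L_{J/2}$, and $\sum c'_\ell\le2V$. So at least $J/4\ge2q$ points are good. For a good point, (2), (5) and (11) give

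$$n_\ell\,\Phi(d(\ell,M))\le2^s(c_\ell+c'_\ell)\le\frac{12\cdot2^sV}{J},\qquad w_\ell\,\Phi(d(\ell,M))\ge\mu\ge\frac{24\cdot2^sV}{J}. \tag{16}$$

In particular, $w_\ell\ge2n_\ell$.

Associate with each of the $q$ points $\ell$ added in Step 4 a different good point $\ell'$ which was not among them. By the rule of that step, $n_{\ell'}\ge n_\ell$. The set $X_\ell\setminus K$ has at least $\beta-n_\ell$ observations by (12), and their total penalty is now at most $c_\ell$. The set $X_{\ell'}\setminus K$ has at least $n_{\ell'}\ge n_\ell$ observations. By (2) and (16), any $n_\ell$ of these have total penalty at most

$$2^s\big(c_{\ell'}+n_{\ell'}\Phi(d(\ell',M))\big)\le CV/J.$$

Each pair $(\ell,\ell')$ thus supplies at least $\beta$ new observations at a cost of at most $CV/J$. The cells are disjoint, so we obtain at least $\beta q$ observations at a cost of at most $C\eta V$. The completed set therefore has $T_h\le(1+C\eta)V\le(1+C\eta)T_{k,h}$. □

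PROOF OF COROLLARY 4.1. Assume $T_{k,h}>0$ and $\varepsilon\le1/2$. In fixed dimension one can build, in time $O(n\log n)$, a graph on the observed values with $O(n)$ edges in which any two are joined by a path of length at most twice their distance [Vaidya (1991)]. Let $\mathcal G_t$ be its subgraph of edges of length at most $t$. Find by bisection the least edge length $t$ for which at most $k$ components of $\mathcal G_t$ together contain $h$ observations. Then

$$t/4\le T_{k,h}^{1/s}\le n^2t.$$

For the upper bound, place a center in each of these components. If the lower bound failed, each optimal cluster would be connected through edges shorter than $t$, contradicting either the choice of $t$ or $T_{k,h}>0$.

Put $r=20n^2t$. The components of $\mathcal G_{2r}$ have diameter at most $2nr$ and are more than $r$ apart. Translate them into parallel slabs more than $r$ apart, inside a cube of side $Cn^2r$. In either configuration, a solution with $T_h^{1/s}\le4n^2t$ has each cluster inside one component. It can be carried to the other configuration without increasing its cost, by moving each center with its component. In particular, the two optima agree.

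Round the translated data to a grid of mesh $\varepsilon t/(4n\sqrt p)$. By Minkowski's inequality, this changes every $T_h(M)^{1/s}$ by at most $\varepsilon t/4\le\varepsilon T_{k,h}^{1/s}$. After rescaling, Theorem 3.1 applies with $\Delta=O(n^5/\varepsilon)$. It gives a set with $T_h^{1/s}\le(1+4\varepsilon)T_{k,h}^{1/s}$ for the translated data. Move each center back with its nearest slab, and adjust $\varepsilon$. □
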